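# Hierarchies of Calibration: Completeness by Hand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resin, Yang and Gneiting (2026) arrange the common notions of calibration for real-valued and nominal outcomes into hierarchies, and show that these are complete up to six conjectured arrows. Their proof tabulates nineteen examples, thirteen of which are verified by computer code or coverage plots. We give a self-contained proof with eight examples, each checked in a few lines. The two most delicate examples rest on a single fact: the sign of a uniformly random permutation of three symbols is independent of each entry. As a supplement, we decide the six conjectured arrows. One holds and five fail.

## 1 Introduction

A probabilistic forecast is calibrated if its stated probabilities agree with the law of the outcome. There are many ways to make this precise. Regression has largely relied on the probability integral transform (PIT) and on marginal distributions (Dawid, 1984; Gneiting et al., 2007). Classification has relied on individual class probabilities and on the most likely class (Guo et al., 2017; Vaicenavicius et al., 2019).

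Building on Gneiting and Resin (2023), Resin, Yang and Gneiting (2026), henceforth RYG, determine the logical relations between these notions. Their main result is stated in diagrams. It says that the arrows in their Figures 1, 2(a) and 4 hold and that, apart from conjectured arrows, none is missing. This includes the logical independence of double PIT calibration from the earlier notions. We restate the result as Theorem 2.3.

Nearly all the work lies in showing that no arrow is missing. RYG encode calibration as linear constraints, solve for counterexamples, and check these with supplementary code. One example has thirteen forecasts, with probabilities given in thousandths. We know of no other proof.

Like RYG, we perturb an auto-calibrated forecast, but we choose perturbations that cancel for a visible reason. For the notions that involve every ordering of the classes, we multiply the perturbation by a random sign that is independent of the forecast probability of each fixed event. This treats all orderings at once. The sign pattern is implicit in Table 1 of Vaicenavicius et al. (2019), and it is a switching component in the sense of discrete tomography (see Alpers and Larman, 2014). Our contribution is its use for the notions based on the PIT. Other borrowed ingredients are credited where they occur.

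Section 2 states the theorem and proves the implications. Section 3 proves completeness. The remaining parts are not needed for this proof. Section 4 and Appendix B decide the conjectures, and Appendix A covers the three smaller diagrams of RYG, for continuous forecasts, binary outcomes and functionals.

## 2 Notions of calibration

Let $\mathbb Q$ be the joint law of a random cumulative distribution function (cdf) $F$, an outcome $Y$, and an independent standard uniform variable $U$. Let $Y'$ have conditional law $F$ given $F$. Write

$$q_\alpha=\inf\{y:F(y)\ge\alpha\},\qquad Z=F(Y-)+U\,\bigl(F(Y)-F(Y-)\bigr).$$

The following definitions are those of RYG. Each condition is required almost surely, for every $\alpha\in(0,1)$, threshold $t\in\mathbb R$ or class $i$.

### 2.1 Regression: Real-valued outcomes

**Definition 2.1.** The forecast satisfies

- *auto-calibration* (AC) if $\mathbb Q(Y\le t\mid F)=F(t)$;
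- *threshold calibration* (TC) if $\mathbb Q(Y\le t\mid F(t))=F(t)$;
- *marginal calibration* (MC) if $\mathbb Q(Y\le t)=\mathbb E F(t)$;
- *conditional exceedance probability calibration* (CC) if $\mathbb Q(Z\le\alpha\mid q_\alpha)=\alpha$;
- *probabilistic calibration* (PC) if $Z$ is standard uniform;
- *quantile calibration* (QC) if $\mathbb Q(Y<q_\alpha\mid q_\alpha)\le\alpha\le\mathbb Q(Y\le q_\alpha\mid q_\alpha)$;
- *unconditional quantile calibration* (UQC) if $\mathbb Q(Y<q_\alpha)\le\alpha\le\mathbb Q(Y\le q_\alpha)$;
- *weak probabilistic calibration* (WPC) if $\mathbb Q(F(Y)<\alpha)\le\alpha\le\mathbb Q(F(Y-)\le\alpha)$;
- *double PIT calibration* (DC) if $F(Y)$ and $F(Y')$ have the same law.

### 2.2 Classification: Nominal outcomes

For classes $1,\dots,k$, let $f=(f_1,\dots,f_k)$ be the forecast probabilities. Put $f(S)=\sum_{i\in S}f_i$, $m=\max_i f_i$ and $\hat y=\{i:f_i=m\}$.

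**Definition 2.2.** The forecast satisfies

- *class-wise calibration* (CwC) if $\mathbb Q(Y=i\mid f_i)=f_i$;
- *confidence calibration* (CoC) if $\mathbb Q(Y\in\hat y\mid f(\hat y))=f(\hat y)$;
- *class-wise confidence calibration* (CwCoC) if $\mathbb Q(Y\in\hat y\mid\hat y,m)=f(\hat y)$;
- *modal calibration* (ModC) if $\arg\max_i\mathbb Q(Y=i\mid\hat y)=\hat y$.

The *full* notions fCC, fTC and fPC require CC, TC and PC under every ordering of the classes. The *partial* notions pCC, pTC and pPC require them under some ordering. *Average* probabilistic calibration (aPC) requires $Z$ to be uniform when the ordering is drawn uniformly and independently.

### 2.3 The hierarchies

| Outcome | Arrows | Arrows conjectured by RYG |
|---|---|---|
| Real-valued | AC ⇒ DC, TC, CC | CC ⇒ TC |
| | TC ⇒ MC | CC ⇒ MC |
| | CC ⇒ QC ⇒ UQC | |
| | CC ⇒ PC ⇒ UQC ⇔ WPC | |
| Nominal | AC ⇒ ModC, CwCoC, fCC, fTC | fCC ⇒ fTC |
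| | CwCoC ⇒ CoC | pCC ⇒ pTC |
| | fCC ⇒ pCC ⇒ pPC | fPC ⇒ MC |
| | fCC ⇒ fPC ⇒ pPC, aPC | CwC ⇒ aPC |
| | fTC ⇒ CwC ⇒ MC | |
| | fTC ⇒ pTC ⇒ MC | |

*Figure 1: The hierarchies in Figures 2(a) and 4 of RYG. The second contains their Figure 1.*

**Theorem 2.3 (RYG).** *In each of the two hierarchies of Figure 1:*

*(a) the implications in the middle column hold;*

*(b) if no directed path leads from one notion to another, even when conjectured arrows are allowed, then the first notion does not imply the second.*

*Proof of part (a).* Since $F(y)<\alpha$ exactly when $y<q_\alpha$,

$$\{Y<q_\alpha\}\subseteq\{Z<\alpha\}\subseteq\{Y\le q_\alpha\}.\tag{1}$$

Under AC and given $F$, the events $\{Y<q_\alpha\}$ and $\{Y=q_\alpha,\ Z<\alpha\}$ have probabilities $F(q_\alpha-)$ and $\alpha-F(q_\alpha-)$. So $Z$ is uniform given $F$, as is well known (Rüschendorf, 2009), and AC ⇒ CC ⇒ PC.

Under PC, $Z$ has no atoms. Taking probabilities in (1) therefore gives PC ⇒ UQC, and taking them conditionally on $q_\alpha$ gives CC ⇒ QC.

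The left-hand inequalities in UQC and WPC are identical. The right-hand ones, taken over all levels, are equivalent because

$$\{F(Y-)\le\beta\}\subseteq\{Y\le q_\alpha\}\subseteq\{F(Y-)\le\alpha\}\qquad\text{for }\beta<\alpha.$$

Under AC, $\mathbb Q(Y=i\mid\hat y)=\mathbb E[f_i\mid\hat y]$. This equals $\mathbb E[m\mid\hat y]$ for $i\in\hat y$ and is smaller otherwise, so ModC holds. Placing class $i$ first gives fTC ⇒ CwC. Every other arrow is immediate from the definitions or the tower property. ∎

## 3 Completeness of the hierarchies

### 3.1 Calibration in terms of conditional errors

Let $g_i=\mathbb Q(Y=i\mid f)$, and let $e=g-f$ be the *error*. In our examples $g_i=0$ whenever $f_i=0$. We write $s_i=e_i/f_i$, with $0/0=0$. Three observations will be used.

**(T)** TC holds if and only if $\mathbb E[e(S)\mid f(S)]=0$ for all initial segments $S$ of the ordering. CwC is the same condition for singletons.

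**(C)** Let $S$ be the set of classes that precede $i$, and let $S'=S\cup\{i\}$. Then

$$\mathbf 1\{q_\alpha=i\}=\mathbf 1\{f(S)<\alpha\}-\mathbf 1\{f(S')<\alpha\}.\tag{2}$$

Given $f$, the variable $Z$ has density $1+s_i$ on $(f(S),f(S')]$. On this interval, the function $D(\alpha)=\mathbb Q(Z\le\alpha\mid f)-\alpha$ therefore satisfies

$$D(\alpha)=e(S)+(\alpha-f(S))\,s_i=e(S')+(\alpha-f(S'))\,s_i.\tag{3}$$

CC holds if and only if $\mathbb E[D(\alpha)\mathbf 1\{q_\alpha=i\}]=0$ for all $i$ and $\alpha$.

**(A)** Suppose that $f$ takes finitely many values, and let $\bar s$ be the arithmetic mean of the $s_i$ with $f_i>0$. Under a random ordering, $Z$ has density $1+\mathbb E\bar s$ near zero. So aPC requires $\mathbb E\bar s=0$.

Table 1 previews the examples. Listed forecasts are equally likely, and acronyms without a prefix refer to the natural ordering.

| Example | Holds | Fails |
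|---|---|---|
| 1 | QC, ModC | MC, pPC, aPC, CoC |
| 2 | DC, CwCoC | MC, UQC, aPC |
| 3 | PC, aPC, CoC | MC, QC, CwCoC |
| 4 | fTC, aPC, CwCoC | UQC, pPC, ModC |
| 5 | CC, TC | DC, CwC, aPC |
| 6 | CwC | pTC |
| 7 | fPC | CwC, pTC, pCC |
| 8 | fCC, fTC | CoC, ModC |

*Table 1: The properties used in the proof of Theorem 2.3(b).*

### 3.2 Six elementary examples

**Example 1.** Let $k=2$ and $\mathbb Q(Y=1)=2/3$, and let $f$ put mass $2/3$ on $Y$.

The mode always occurs, so ModC holds and CoC fails. The quantile $q_\alpha$ equals $1$, $Y$ and $2$ on the successive thirds of the unit interval, which gives QC. MC fails because $\mathbb Ef_1=5/9$. Under either ordering $Z$ has density $3/2$ on $(1/3,2/3)$, so pPC and aPC fail.

**Example 2.** As in Example 3.3 of RYG, we include a dominant class whose probability is correct.

| $8f$ | $8e$ |
|---|---|
| $(4,2,2,0)$ | $(0,2,-2,0)$ |
| $(4,2,1,1)$ | $(0,-2,0,2)$ |

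The errors occur at the cdf values $3/4$ and $1$, and they cancel at each, so DC holds. CwCoC holds because $\hat y=\{1\}$ and $e_1=0$. MC fails because $\mathbb Ee_4>0$, and aPC fails because $\mathbb E\bar s=1/8$. UQC fails because $q_{7/8}=3$ and $\mathbb Q(Y\le3)=13/16$.

**Example 3.** Consider the following forecasts.

| $3f$ | $3g$ |
|---|---|
| $(2,1,0)$ | $(3,0,0)$ |
| $(0,2,1)$ | $(0,1,2)$ |

The mode occurs with probability $2/3$ overall, but with probability one when $\hat y=\{1\}$. So CoC holds and CwCoC fails. By CoC, $Z$ is uniform if the mode is always placed before the other possible class, and also if it is always placed after it. The first case is PC, and the average of the two gives aPC. MC fails because $\mathbb Ee_1>0$. QC fails because $\mathbb Q(Y\le2\mid q_{1/2}=2)=1/3$.

**Example 4.** Let $Y$ be uniform on $\{1,2,3\}$, and let $f$ be uniform on $\{Y,Y+1\}$, with addition modulo 3.

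The modal set contains $Y$ and determines it, so CwCoC holds and ModC fails. Forecast probabilities $f(S)\in\{0,1\}$ are correct. The value $f(S)=1/2$ is also correct, because the cycle $1\to2\to3\to1$ leaves $S$ as often as it enters it. Thus fTC holds.

The PIT is uniform on $(0,1/2)$ if $Y$ precedes $Y+1$, and on $(1/2,1)$ otherwise. The first case has probability $1/3$ or $2/3$ under each ordering, and $1/2$ on average. So pPC fails and aPC holds. UQC fails because $\mathbb Q(Y<q_{3/5})=2/3$.

**Example 5.** This is Example 2.4(b) of Gneiting and Resin (2023), with the error rescaled.

| $4f$ | $4e$ | $4D$ at $\frac14,\frac12,\frac34$ |
|---|---|---|
| $(2,1,1)$ | $(0,1,-1)$ | $0,\ 0,\ 1$ |
| $(1,2,1)$ | $(1,-2,1)$ | $1,\ 0,\ -1$ |
| $(1,1,2)$ | $(-1,1,0)$ | $-1,\ 0,\ 0$ |

On each half of the unit interval, one forecast has $D=0$, while the other two have equal quantiles and opposite $D$. So CC holds. TC holds because $\mathbb E[e_1\mid f_1]=\mathbb E[e_3\mid f_3]=0$. CwC fails at $f_2=1/2$, and aPC fails because $\mathbb E\bar s=1/9$. DC fails because the errors at the cdf value $1/2$, namely $0$ and $1/4$, do not cancel.

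**Example 6.** We use the forecasts of Example 3.14 of RYG with a cyclic error. Let $J$ be uniform on $\{1,2,3,4\}$. With addition modulo 4, put

$$5f_i=1+\mathbf 1\{i=J\},\qquad 5e_i=\mathbf 1\{i=J+1\}-\mathbf 1\{i=J+2\}.$$

The error $e_i$ has mean zero and vanishes when $J=i$, so CwC holds. If $|S|=2$, then $f(S)=3/5$ exactly when $J\in S$. Given this event, $e(S)$ has mean $1/10$ if $S=\{j,j+1\}$, and mean $-1/5$ if $S=\{j,j+2\}$. So TC fails under every ordering.

### 3.3 Two examples from the sign of a permutation

Let $X=(X_1,X_2,X_3)$ be a uniformly random permutation of $(1,2,3)$, with sign $\sigma$. Given any one entry, the two remaining permutations have opposite signs. In both examples below, each $f(S)$ is a function of a single entry, because $X_1+X_2+X_3=6$. Hence

$$\mathbb E[\sigma\,\varphi(f(S))]=0\quad\text{for every set }S\text{ and every function }\varphi.\tag{4}$$

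**Example 7.** Let $f=X/6$ and $c=\sum_j jf_j$. Put $s_i=\sigma(i-c)/2$, which is admissible since $|s_i|<1$ and $\sum_if_is_i=0$.

Under any ordering, $Z$ has density

$$1+\tfrac12\,\mathbb E\Bigl[\sigma\sum_i i\,\bigl(\mathbf 1\{q_\alpha=i\}-f_i\bigr)\Bigr]$$

at $\alpha$. This equals one by (2) and (4), so fPC holds.

For each $i$, the two forecasts with $f_i=1/2$ have opposite signs and different values of $c$. Thus $\mathbb E[e_i\mid f_i=1/2]\ne0$. This rules out CwC, and it rules out TC for orderings that start with $i$. For those orderings, $\{q_{1/2}=i\}=\{f_i=1/2\}$ and $D(1/2)=e_i$ on this event, so CC fails too.

**Example 8.** Let

$$13f=(X_1,\ X_2+1,\ X_3+2,\ 3,\ 1),\qquad 13e=\sigma\,(0,0,0,1,-1).$$

Every $e(S)$ and every $s_i$ is a constant multiple of $\sigma$. So (4) gives fTC. By (2) and (3), $D(\alpha)\mathbf 1\{q_\alpha=i\}$ has the form $\sigma\varphi(f(S))-\sigma\psi(f(S'))$, so (4) also gives fCC.

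If $X=(3,2,1)$, then $13f=(3,3,3,3,1)$ and $13g=(3,3,3,2,2)$. For every other $X$, one of the first three entries of $13f$ exceeds 3, so $\hat y\subseteq\{1,2,3\}$ and $f(\hat y)\le9/13$. Thus both $\hat y$ and $f(\hat y)$ identify the case $X=(3,2,1)$, in which ModC and CoC fail.

### 3.4 Proof of Theorem 2.3(b)

By part (a), an example that has a property has all weaker ones, and an example that lacks a property lacks all stronger ones. It therefore suffices to refute, for each notion, the weakest notions that cannot be reached from it. Table 2 does so. ∎

| Notion | Does not imply (example) |
|---|---|
| *Real-valued* | |
| DC | MC, UQC (2) |
| TC | UQC (4); DC (5) |
| MC | UQC (4); DC (5); TC (6) |
| CC | DC (5) |
| QC | MC, PC (1); DC (5) |
| PC | MC, QC (3); DC (5) |
| UQC, WPC | MC, PC (1); QC (3); DC (5) |
| *Nominal* | |
| ModC | MC, pPC, aPC, CoC (1) |
| CwCoC | MC, aPC (2); pPC, ModC (4) |
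| CoC | as for CwCoC; CwCoC (3) |
| fCC, and every row below | CoC, ModC (8) |
| fTC | pPC (4) |
| CwC | pPC (4); pTC (6) |
| pTC | pPC (4); CwC, aPC (5) |
| MC | pPC (4); CwC, aPC (5); pTC (6) |
| pCC | CwC, aPC (5) |
| fPC | CwC, pTC, pCC (7) |
| pPC | MC (3); aPC (5); pCC (7) |
| aPC | MC (3); pPC (4) |

*Table 2: The non-implications, read off from Table 1.*

## 4 The conjectured implications

**Proposition 4.1.** *For nominal outcomes, fPC implies MC, and fCC implies CwC.*

*Proof.* Assume fPC. Take an ordering in which $j$ directly follows $i$, and interchange these two classes, keeping $U$ fixed. The PIT rises by $f_j$ if $Y=i$, falls by $f_i$ if $Y=j$, and is otherwise unchanged. Its mean remains $1/2$, so

$$\mathbb E[f_j\mathbf 1\{Y=i\}]=\mathbb E[f_i\mathbf 1\{Y=j\}].$$

This also holds for $j=i$. Summing over $j$ gives $\mathbb Q(Y=i)=\mathbb Ef_i$.

Now assume fCC and place class $i$ first. As $Z$ has no atoms, the CC condition on the event $\{q_\alpha=i\}=\{f_i\ge\alpha\}$ reads

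$$\mathbb E[(e_i/f_i)\,\mathbf 1\{f_i\ge\alpha\}]=0.$$

Since $\alpha$ is arbitrary, $\mathbb E[e_i\mid f_i]=0$ on $\{f_i>0\}$. The event $\{f_i=0,\,Y=i\}$ forces $Z=0$ and is therefore null. ∎

**Proposition 4.2.** *fTC does not imply aPC, CC does not imply MC even for four classes, and fCC does not imply pTC.*

The proof is in Appendix B. The second statement disproves a conjecture that goes back to Gneiting and Resin (2023). The first agrees with an entry in Table 4 of RYG, which already conflicts with their conjecture CwC ⇒ aPC.

**Corollary 4.3.** *After fPC ⇒ MC and fCC ⇒ CwC are added to the middle column of Figure 1, one notion implies another if and only if a directed path in that column leads from the first to the second.*

*Proof.* Theorem 2.3 leaves eleven pairs undecided. Proposition 4.1 proves fPC ⇒ MC and fCC ⇒ CwC, MC. Proposition 4.2 and Theorem 2.3(a) refute the other eight: CC ⇒ TC, MC; pCC ⇒ pTC, MC; fCC ⇒ fTC, pTC; and fTC, CwC ⇒ aPC. ∎

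## 5 Discussion

Equations (2) and (3) explain why no search is needed. A PIT condition appears to involve two cumulative probabilities jointly, but it splits into terms that involve one at a time. A sign that is independent of each of them then goes undetected under every ordering. In this way Example 8 replaces the thirteen-forecast Example 3.17 of RYG. It also replaces the dimension count in their Proposition 3.13, since it satisfies fPC and MC but not AC.

Completeness here concerns implications between single notions, with the number of classes unrestricted. We have not classified conjunctions of notions, nor the hierarchies for each fixed $k\ge3$.

## Appendix A: The remaining hierarchies

We prove the arrows in Figures 2(b), 3 and 5 of RYG. Three of them need a qualification, which we point out. The arguments for continuous forecasts and for functionals are essentially those of Gneiting and Resin (2023) and RYG.

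**Continuous forecasts.** Let $F$ range over countably many continuous cdfs that are strictly increasing on a common support interval. Then $Z=F(Y)$ and $F(Y')$ is uniform, so DC ⇔ PC. UQC becomes $\mathbb Q(Z<\alpha)\le\alpha\le\mathbb Q(Z\le\alpha)$ for all $\alpha$, which is PC. Under QC, therefore, $Z$ has no atoms and the two QC inequalities reduce to CC.

The variables $F(t)$ and $q_\alpha$ are discrete. On the event $\{F(t)=\alpha\}=\{q_\alpha=t\}$, we have $Y\le t$ exactly when $Z\le\alpha$. So CC is equivalent to the TC condition on $\{0<F(t)<1\}$. A violation of TC at $F(t)\in\{0,1\}$ would give $Z$ an atom. Hence CC ⇔ TC.

**Binary outcomes.** Let $k=2$ and $p=f_1$. Each of AC, TC and CwC says that $e_1=0$. Under PC we have $f_Y>0$, since otherwise $Z\in\{0,1\}$. Then (C) gives

$$0=\mathbb E\varphi'(Z)=\mathbb E\Bigl[\frac{e_1\,\varphi(p)}{p(1-p)}\Bigr]\qquad\text{for all }\varphi\in C_c^\infty(0,1).$$

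Thus PC, and hence CC, is equivalent to AC. This is Theorem 2.11 of Gneiting and Ranjan (2013).

DC says that $\mathbb E[e_1\mathbf 1\{p\le\alpha\}]=0$ for all $\alpha\in(0,1)$, that is, $e_1=0$ on $\{p<1\}$. CwCoC says that $e_1=0$ on $\{p\ne1/2\}$. The equivalences with AC stated by RYG therefore hold provided that $p<1$ and $p\ne1/2$, respectively. Without these provisos they fail: take $Y=2$ with constant $p=1$ or $p=1/2$. The downward arrows are cases of Theorem 2.3(a).

**Functionals.** Let $\mathsf T$ and $\mathsf T'=h\circ\mathsf T$, with $h$ measurable, be measurable maps into standard Borel spaces. Their domain is a standard Borel class of laws that contains all laws considered below. Put $R=\mathsf T(F)$ and $G=\mathcal L(Y\mid R)$. *Distribution calibration* ($\mathrm{DC}_{\mathsf T}$) says that $(R,Y)$ and $(R,Y')$ have the same law. Taking images of this law gives

$$\mathrm{AC}\Rightarrow\mathrm{DC}_{\mathsf T}\Rightarrow\mathrm{DC}_{\mathsf T'}\Rightarrow\mathrm{MC}.$$

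*Conditional calibration* ($\mathrm{CC}_{\mathsf T}$) says that $\mathsf T(G)=R$. Suppose that the level sets of $\mathsf T$ are closed under arbitrary mixtures (mixLS). If a random law $P$ satisfies $\mathsf T(P)=R$, then its regular conditional distribution given $R$ is concentrated on the level set $\{\mathsf T=R\}$. Hence

$$\mathsf T(\mathbb E[P\mid R])=R.$$

The choice $P=F$ gives $\mathrm{DC}_{\mathsf T}\Rightarrow\mathrm{CC}_{\mathsf T}$. The same identity for $\mathsf T'$, with $P=G$, gives $\mathrm{CC}_{\mathsf T}\Rightarrow\mathrm{CC}_{\mathsf T'}$ whenever $\mathsf T'$ has mixLS. Corollary 3.24 of RYG assumes mixLS for $\mathsf T$ instead, which does not suffice. For a counterexample, let $Y$ be a fair binary outcome, let $F$ be the point mass at $Y$, and take $\mathsf T=p$ and $\mathsf T'=p(1-p)$.

Finally, let $\mathsf T=[\mathsf T^-,\mathsf T^+]$ have an identification function $V$, nondecreasing in its first argument, so that for $\varepsilon>0$,

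$$\int V(\mathsf T^+(P)-\varepsilon,y)\,\mathrm dP(y)\le0\le\int V(\mathsf T^-(P)+\varepsilon,y)\,\mathrm dP(y).$$

Under $\mathrm{CC}_{\mathsf T}$, setting $P=G$ and averaging gives

$$\mathbb EV(\mathsf T^+(F)-\varepsilon,Y)\le0\le\mathbb EV(\mathsf T^-(F)+\varepsilon,Y),$$

which is *unconditional calibration* ($\mathrm{UC}_{\mathsf T}$). By monotonicity, both displays persist when the endpoints are replaced by a selection $\mathsf T'\in\mathsf T$. So $\mathrm{UC}_{\mathsf T'}$ follows from $\mathrm{UC}_{\mathsf T}$, and by the same averaging from $\mathrm{CC}_{\mathsf T'}$.

## Appendix B: Proof of Proposition 4.2

**fTC does not imply aPC.** With $X$ and $\sigma$ as in Section 3.3, let

$$9f=(X_1,X_2+1,X_3+2),\qquad 9e=\sigma\,(1,-1,0).$$

By (4), fTC holds and $\mathbb E[s_i\mid f_i]=0$. For $1/9<\alpha<2/9$, the quantile is the first class, unless class 1 comes first and $X_1=1$, in which case it is the second. So the density of $Z$ at $\alpha$ is $1+\mathbb E[s_j\mathbf 1\{X_1=1\}]$ for an ordering that starts with $1,j$, and is one otherwise. It equals $71/72$ for the natural ordering and one for the other five. Thus aPC fails.

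**A smooth construction.** Let $k=4$, and let $f$ be uniform on the open simplex $\Delta$. For $u\in C_c^\infty(\Delta)$ and a nonempty proper set $S$ of classes, let $R_Su\in C_c^\infty(0,1)$ be the density of the signed measure $B\mapsto\mathbb E[u(f)\mathbf 1\{f(S)\in B\}]$. Write $\partial_{ij}=\partial/\partial f_i-\partial/\partial f_j$. Integration by parts gives

$$R_S\,\partial_{ij}u=\bigl(\mathbf 1_S(i)-\mathbf 1_S(j)\bigr)(R_Su)'.\tag{5}$$

Call $S$ *balanced* if $R_Ss_i=-\mu_S'$ for all $i$, where $\mu_S=R_S\,e(S)$. In that case $\mathbb Es_i=0$ and

$$\mathbb E\bigl[\bigl(e(S)+(\alpha-f(S))s_i\bigr)\mathbf 1\{f(S)<\alpha\}\bigr]=\int_0^\alpha\bigl(\mu_S(z)-(\alpha-z)\mu_S'(z)\bigr)\,\mathrm dz=0.$$

The left-hand side then also vanishes for the empty set, and it always vanishes for the full set. By (2) and (3), CC holds if all nonempty proper initial segments are balanced. The complement of a balanced set is balanced, since $f(S^c)=1-f(S)$ and $e(S^c)=-e(S)$.

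Let $A=\{1,2\}$, and let $M$ be a product of $n$ operators $\partial_{ij}$ with $i\in A$ and $j\notin A$. Choose a nonzero $\mu\in C_c^\infty(0,1)$ such that $(z\mu)'$ and $\mu'$ are $n$th derivatives of functions in $C_c^\infty(0,1)$. For $n=1$, any $\mu$ will do. In general $\mu=\eta^{(n)}$ with nonzero $\eta\in C_c^\infty(0,1)$ will do, because $(z\mu)'=(z\eta'-(n-1)\eta)^{(n)}$.

The map $R_A$ is onto $C_c^\infty(0,1)$. Indeed, $f(A)$, $f_1/f(A)$ and $f_4/f(A^c)$ are independent with smooth positive densities, so a product function gives any desired image. By (5), we can therefore choose $\psi_1,\psi_4\in C_c^\infty(\Delta)$ with

$$R_AM\psi_1=(z\mu)',\qquad R_AM\psi_4=\mu'-(z\mu)'.$$

Set

$$w_1=-\partial_{12}M\psi_1,\quad w_4=-\partial_{43}M\psi_4,\quad w_2=w_3=0,\qquad s_i=w_i-f_1w_1-f_4w_4.$$

Then $\sum_if_is_i=0$. After $\mu$, $\psi_1$ and $\psi_4$ are scaled by a small constant, $g_i=f_i(1+s_i)$ is a probability vector. Moreover,

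$$e(S)=\sum_{i\in S}f_iw_i-f(S)\,(f_1w_1+f_4w_4).\tag{6}$$

By (5) and the product rule, $R_Aw_i=0$ for all $i$, and $R_A(f_iw_i)=R_AM\psi_i$ for $i=1,4$. Hence

$$R_As_i=-\mu',\qquad \mu_A=(z\mu)'-z\mu'=\mu.$$

So $A$ and $A^c$ are balanced, but both violate the condition in (T).

Call $S$ *inactive* if $R_S$ annihilates $w_1$, $w_4$, $f_1w_1$ and $f_4w_4$. By (6), an inactive set is balanced and has $\mu_S=0$.

**CC does not imply MC.** Take $M=\partial_{23}$ and $\int\mu\ne0$. The operator $\partial_{23}$ commutes with multiplication by $f_1$ and $f_4$, so $\{1\}$ and $\{1,2,3\}$ are inactive by (5). Thus CC holds, whereas $\mathbb Ee(A)=\int\mu\ne0$.

**fCC does not imply pTC.** Take $M=(\partial_{13}\partial_{23}\partial_{24})^2$. Only $A$ and $A^c$ separate all three pairs $\{1,3\}$, $\{2,3\}$ and $\{2,4\}$. For any other $S$, one of the three operators, say $\partial$, therefore satisfies $R_S\partial=0$. Since $\partial f_i$ is constant,

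$$f_i\,\partial^2u=\partial\bigl(f_i\,\partial u-(\partial f_i)\,u\bigr),$$

and so $S$ is inactive.

Now relabel the classes to obtain one such error for each of the three splits into two pairs. Add the three errors and rescale. By linearity, every nonempty proper set is balanced, and $\mu_S\ne0$ for every two-element set $S$. Hence CC holds under every ordering and TC under none. ∎
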